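# Deep Facets from the Reverse Polar: Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols and Lemaréchal identified the facets of a polyhedron that cut off a given point with the extreme points of a reverse polar set. With an interior reference point, their linear program finds the facet that is most violated relative to its slack at that point. We replace the point by a reference polytope of dimension $r$ that lies in the polyhedron and meets its interior, and we measure the depth of a cut against its largest slack on this polytope. For a full-dimensional polyhedron in $\mathbb R^n$, $n\ge2$, with both sets given by extended formulations, we compute in polynomial time a facet whose depth is within a factor $\min\{r+1,n-1\}$ of that of the deepest facet. For all fixed $n\ge3$ and $r\ge1$, every smaller factor is NP-hard. For an explicit lift-and-project disjunction of unrestricted dimension, the factor $r+1$ remains optimal for each fixed $r$, unless P = NP. For Euclidean depth, on polytopes given by extended formulations in fixed dimension $n\ge3$ and lying between concentric balls with ratio of radii $\kappa$, the threshold is $\kappa$.

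**AMS Subject Classification:** 52A41, 90C11, 90C60

**Key-words:** cutting planes, separation, facets, reverse polar, lift and project, approximation

## 1 Introduction

A cut generator receives a polyhedron $P\subset\mathbb R^n$ and a point $\bar x\notin P$, and must return an inequality that is valid for $P$ and violated by $\bar x$. Two qualities are sought:

– the cut should define a *facet* of $P$;

– it should be *deep*, that is, strongly violated once it is suitably normalized.

Either quality can be obtained on its own. This paper determines how far they can be combined in polynomial time.

The typical application is lift-and-project [2]. There $\bar x$ is an optimal vertex of a relaxation $R$, some 0-1 variable $z$ is fractional at $\bar x$, and
$$P=\operatorname{conv}\big((R\cap\{z=0\})\cup(R\cap\{z=1\})\big).\tag{1}$$
This polyhedron may have exponentially many facets. It does, however, have a small *extended formulation*, that is, a rational description of the form $\{x:\ Ax+By\le b\text{ for some }y\}$; see [1].

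Set $Q:=P-\bar x$, assume that $Q$ is full-dimensional, and let $\sigma_Q$ be its support function. Cornuéjols and Lemaréchal [7] study the reverse polar $Q^-:=\{d:\sigma_Q(d)\le-1\}$ and, for a given $q\in Q$, the problem
$$\gamma_Q(q):=\sup_{d\in Q^-}q^\top d,\tag{2}$$
whose optimal set is denoted by $\Gamma_Q(q)$. By their Theorem 6.2, the facet cuts are the extreme points of $Q^-$, so that (2) can produce them. They leave the choice of $q$ open, and propose depth as a guide for it.

Later work has developed both qualities. Conforti and Wolsey [6] obtain a facet, or an improper face, almost surely from one linear program. Brandenberg and Stursberg [3] extend this approach to Benders cuts and relate it to Pareto-optimality. The target cuts of Buchheim, Liers and Oswald [4] also rely on one interior point. Hosseini and Turner [10] compute deepest cuts for general normalizations, but these cuts need not be facets. The closest work is that of Cadoux [5], who decomposes the deepest Euclidean cut into facet cuts. We know of no earlier result that determines how well the deepest facet can be approximated.

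A single reference point can be a poor guide, as Example 2.3 shows. We therefore take a *reference polytope* $X\subset Q$ that meets the interior of $Q$, and we divide the violation of a cut by its largest slack on $X$. Three cases are of particular interest:

– If $X=\{q\}$, maximizing this depth is problem (2).

– If $X$ is spanned by several known points of $Q$, the cut is judged against all of them.

– If $Q$ is bounded and $X=Q$, the depth is the violation divided by the width of $Q$. This is an affine-invariant counterpart of Euclidean depth.

Let $n\ge2$, $r:=\dim X$ and
$$\alpha:=\min\{r+1,\;n-1\}.$$
Our results are the following.

(i) Choose $q$ minimizing $\gamma_Q$ over $X$. Then $\Gamma_Q(q)$ contains an extreme point of $Q^-$ whose depth is at least $1/\alpha$ times that of every facet cut. This point is computable in polynomial time from extended formulations of $Q$ and $X$ (Theorem 3.3). The case $r=0$ recovers the facet generation of [7].

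(ii) For fixed $n\ge3$ and $r\ge1$, achieving the factor $\alpha-\varepsilon$ from extended formulations is NP-hard (Theorem 4.2). Thus, unless P = NP, the deepest facet can be found in polynomial time exactly when $r=0$ or $n=2$.

(iii) For (1), with $R$ explicit and $n$ part of the input, the factor $r+1-\varepsilon$ is NP-hard for each fixed $r\ge1$. When $X=Q$, the factor $n-n^\varepsilon$ is NP-hard (Theorem 5.3).

(iv) For Euclidean depth and extended formulations, in fixed dimension $n\ge3$, the threshold is the ratio $\kappa$ of the radii of concentric balls enclosing and enclosed in $Q$. For (1), with no such restriction, even the factor $2^{p(n)}$ is NP-hard for every polynomial $p$ (Theorem 6.1).

The algorithm follows Cadoux's idea of decomposing a deepest cut. The bounds $r+1$ and $\kappa$ then come from classical arguments. What is new is the bound $n-1$, together with the reductions showing that all three bounds are optimal.

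Section 2 connects depth with the reverse gauge $\gamma_Q$, and §3 proves the approximation theorem. Lower bounds are given in §4 for projected polyhedra and in §5 for a disjunction. Euclidean depth is treated in §6. The known results that we use are stated in an Appendix.

## 2 Depth and reverse gauge

In this section and the next, $n\ge 2$, $Q\subset\mathbb R^n$ is a full-dimensional polyhedron, possibly unbounded, and $0\notin Q$. The polytope $X\subset Q$ has dimension $r$ and meets $\operatorname{int}Q$.

**Definition 2.1** *Let $d\ne0$ satisfy $\sigma_Q(d)<+\infty$. Its* slack function *is $s_d(x):=\sigma_Q(d)-d^\top x$. Its* violation*,* range *and* depth *are*
$$v(d):=-s_d(0)=-\sigma_Q(d),\qquad w(d):=\max_{x\in X}s_d(x),\qquad \rho(d):=\frac{v(d)}{w(d)}.$$
*We call $d$ a* facet direction *if $s_d$ vanishes on a facet of $Q$, and a* facet cut *if moreover $v(d)>0$. We write $\rho^*$ for the largest depth of any $d$, and $\rho^F$ for the largest depth of a facet cut.* □

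Since $X$ meets $\operatorname{int}Q$, we have $w(d)>0$. The depth is unchanged by positive scaling of $d$ and by linear changes of coordinates.

The value $\rho^*$ is attained, and it is computed by the following linear program, whose unknown is an affine function $\ell$:
$$\max\,-\ell(0),\qquad \ell\ge0\text{ on }Q,\qquad \ell\le1\text{ on }X.\tag{3}$$
Indeed, the feasible set is bounded because $X$ meets $\operatorname{int}Q$, and the optimal value is positive because $0\notin Q$. An optimal $\ell$ has $\min_Q\ell=0$ and $\max_X\ell=1$, since otherwise a shift or a scaling would improve it. Hence $\ell=s_{d^*}$ for some $d^*$ with $w(d^*)=1$. Every function $s_d/w(d)$ is feasible, so $d^*$ is a deepest cut.

**Proposition 2.2** *We have*
$$\min_{q\in X}\gamma_Q(q)=-1-\frac1{\rho^*}.$$
*If $q$ attains this minimum, every deepest cut $d^*$ with $v(d^*)=1$ lies in $\Gamma_Q(q)$.*

*Proof.* For $d\in Q^-$ we have $v(d)\ge1$, so
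$$\min_{q\in X}q^\top d=-w(d)-v(d)=-v(d)\Big(1+\frac1{\rho(d)}\Big)\le-1-\frac1{\rho^*},$$
with equality for $d=d^*$. The minimax theorem (A2) gives the first assertion; the minimum is attained because $\gamma_Q$ is lower semicontinuous. For a minimizer $q$, the equality case gives $q^\top d^*\ge-1-1/\rho^*=\gamma_Q(q)$. □

**Example 2.3** Let $P$ be the triangle $\{x\ge0:x_1+x_2\le1\}$, let $\bar x=(-1,-\eta)$ with $0<\eta<1$, and let $X=Q$. The facet cuts $x_1\ge0$ and $x_2\ge0$ have depths $1$ and $\eta$.

Take $q=c-\bar x$, where $c\in\operatorname{int}P$ satisfies $c_2<\eta c_1$. Then (2) returns only the second cut. Thus an arbitrary interior point gives no guarantee on depth. □

## 3 Decomposing a deepest cut

The following lemma is a form of Carathéodory's theorem. For Euclidean deepest cuts, decompositions of this kind are the subject of [5].

**Lemma 3.1** *Let $d^*\neq0$ satisfy $\sigma_Q(d^*)<+\infty$, and let $x^*\in Q$ satisfy $s_{d^*}(x^*)=0$.*

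*(i) There are linearly independent facet directions $d_1,\dots,d_k$ such that*
$$s_{d^*}=s_{d_1}+\dots+s_{d_k}.\tag{4}$$
*They are computable in polynomial time from a rational $d^*$ and an extended formulation of $Q$.*

*(ii) If $d=\sum_i\mu_id_i$ is a facet direction, then*
$$s_d=s_d(x^*)+\sum_i\mu_is_{d_i}.\tag{5}$$
*If all $\mu_i\ge0$, then $d$ is a positive multiple of some $d_i$.*

*Proof.* (i) Take $c\in\operatorname{int}Q$ and scale $d^*$ so that $s_{d^*}(c)=1$. The polar
$$\Pi:=\{d:\sigma_Q(d)-d^\top c\le1\}$$
is a polytope. Its nonzero vertices are the facet directions with $s_d(c)=1$. Write $d^*=\sum_i\lambda_i\hat d_i$ as a convex combination, with positive weights, of affinely independent vertices of $\Pi$.

The linear function $d\mapsto d^\top(x^*-c)$ is at most $1$ on $\Pi$ and equals $1$ at $d^*$. It therefore equals $1$ at each $\hat d_i$. So the $\hat d_i$ are nonzero and linearly independent, and $s_{\hat d_i}(x^*)=0$. Put $d_i:=\lambda_i\hat d_i$. The two sides of (4) have the same linear part and vanish at $x^*$, so they coincide.

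A rational $c$ is found by linear programming, and linear programming duality gives an extended formulation of $\Pi$. The decomposition is then computed by (A4).

(ii) The two sides of (5) have the same linear part and agree at $x^*$. If $\mu\ge0$, all terms on the right are nonnegative on $Q$. Choose $i$ with $\mu_i>0$. Then $s_{d_i}$ vanishes on the facet defined by $d$, so $d$ and $d_i$ define the same facet. □

Averaging over (4) shows that one of the $d_i$ retains a fraction $1/n$ of the depth of $d^*$. The next result says more. If all the $d_i$ are nearly as shallow as this bound permits, then every other facet of $Q$ also loses depth.

**Theorem 3.2** *Let $d^*$ be a deepest cut, decomposed as in Lemma 3.1, and let $\theta:=\max_i\rho(d_i)$. Then*
$$\rho^*\le\min\{r+1,k\}\,\theta\qquad\text{and}\qquad\rho^F\le(n-1)\,\theta.$$

*Proof.* Scale so that $w(d^*)=1$, and abbreviate $s_i:=s_{d_i}$, $v_i:=v(d_i)$, $w_i:=w(d_i)$. By (4),
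$$s_i\ge0\ \text{ and }\ \sum_is_i\le1\ \text{ on }X,\qquad \sum_iv_i=\rho^*.$$
In particular $w_i\le1$ and $\theta>0$. Since $v_i\le\theta w_i$, we get $\rho^*\le\theta\sum_iw_i\le k\theta$. If $c$ is the centroid of $X$, then (A3) gives
$$\sum_iw_i\le(r+1)\sum_is_i(c)\le r+1.$$
This proves the first inequality.

The second inequality is clear if $\rho^*\le(n-1)\theta$. Assume therefore that
$$\rho^*>(n-1)\theta.\tag{6}$$
Then $k=n$, and the $d_i$ form a basis. Let $d=\sum_i\mu_id_i$ be a facet cut with $w(d)=1$. If $d$ is a positive multiple of some $d_i$, then $\rho(d)\le\theta$ and we are done. Otherwise set
$$I:=\{i:\mu_i>0\},\qquad J:=\{j:\mu_j<0\}.$$
By Lemma 3.1(ii), $J\ne\emptyset$, so $|I|\le n-1$.

For $i\in I$, choose $p_i\in X$ with $s_i(p_i)=w_i$. Then $s_j(p_i)\le1-w_i$ for every $j\ne i$. Evaluating (5) at $p_i$ and dropping nonnegative terms yields
$$1\ge s_d(p_i)\ge\mu_iw_i-(1-w_i)\sum_{j\in J}|\mu_j|.\tag{7}$$
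For $j\in J$, on the other hand, (6) gives
$$\theta\sum_{i\in I}(1-w_i)\le\theta\sum_{i\ne j}(1-w_i)\le(n-1)\theta-(\rho^*-v_j)<v_j.\tag{8}$$
Now evaluate (5) at the origin, and use first (7) and then (8):
$$\begin{aligned}
\rho(d)=v(d)&=\sum_i\mu_iv_i-s_d(x^*)\le\theta\sum_{i\in I}\mu_iw_i-\sum_{j\in J}|\mu_j|v_j\\
&\le\theta|I|+\sum_{j\in J}|\mu_j|\Big(\theta\sum_{i\in I}(1-w_i)-v_j\Big)\le(n-1)\theta.\qquad\square
\end{aligned}$$

We can now state the main result in terms of the reverse polar.

**Theorem 3.3** *Let $n\ge2$, let $Q\subset\mathbb R^n$ be a full-dimensional polyhedron with $0\notin Q$, and let $X\subset Q$ be a polytope of dimension $r$ that meets $\operatorname{int}Q$. If $q$ minimizes $\gamma_Q$ over $X$, then $\Gamma_Q(q)$ contains an extreme point $d$ of $Q^-$ such that*
$$\rho(d)\ge\frac{\rho^F}{\min\{r+1,n-1\}}\qquad\text{and}\qquad\rho(d)\ge\frac{\rho^*}{\min\{r+1,n\}}.$$
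*Such a $d$ is computable in polynomial time from extended formulations of $Q$ and $X$.*

*Proof.* Take a deepest cut with $v(d^*)=1$ and decompose it. Choose $i$ with $\rho(d_i)=\theta$, and put $d:=d_i/v(d_i)$. This is a facet cut with $\sigma_Q(d)=-1$, hence an extreme point of $Q^-$ by (A1). The two estimates follow from Theorem 3.2 and $\rho^F\le\rho^*$.

By (A1), the visible point $q^*:=q/(-\gamma_Q(q))$ lies in $Q$. By Proposition 2.2, $(d^*)^\top q^*=-1$, that is, $s_{d^*}(q^*)=0$. Then (4) forces $s_d(q^*)=0$. Thus $d^\top q=\gamma_Q(q)$, and $d\in\Gamma_Q(q)$.

By duality, (3) is a linear program of polynomial size. Lemma 3.1 provides the decomposition, and each $\rho(d_i)$ is computed with two linear programs. □

**Remark 3.4** The distinction between $\rho^*$ and $\rho^F$ matters. Let $P=\{x\ge0:\sum_ix_i\le1\}$, $\bar x=(-1,\dots,-1)$ and $X=Q$. Every facet cut has depth $1$, whereas the cut $\sum_ix_i\ge0$ has depth $n$. So the factor $n-1$ cannot hold with respect to $\rho^*$. □

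**Remark 3.5** Suppose that $Q$ is not full-dimensional. If $0\in\operatorname{aff}Q$ and $\dim Q\ge2$, the theorem applies within $\operatorname{aff}Q$, with $n=\dim Q$ and with $X$ meeting the relative interior of $Q$. If $0\notin\operatorname{aff}Q$, an equation of $\operatorname{aff}Q$ already cuts off the origin. □

## 4 Projected polyhedra

Our lower bounds use the NP-complete problem PARTITION [11]: given positive integers $a_1,\dots,a_m$ with $m\ge2$, is there $\xi\in\{-1,1\}^m$ with $a^\top\xi=0$? We call the instance *positive* if there is, and *negative* otherwise. Put $S:=\sum_ja_j$.

To show that a factor $\beta$ is NP-hard, we construct in polynomial time a separation instance and a number $\rho_-$ such that

– all facet cuts have depth at most $\rho_-$ if $a$ is negative;

– some facet cut has depth greater than $\beta\rho_-$ if $a$ is positive.

The depth of a $\beta$-approximate facet cut then decides PARTITION. We describe the instances in the coordinates of $P$, so the reference polytope is $X+\bar x$.

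The first step hides PARTITION in the comparison of two convex functions of one variable. Coding binary vectors in one parameter of a linear program, by iterating a piecewise linear map, is an idea also used by Sugishita and Carvalho [16] for bilevel programs.

**Lemma 4.1** *From $a$, one can construct in polynomial time extended formulations of the epigraphs of two convex piecewise linear functions $f,g:\mathbb R\to\mathbb R$ with the following properties.*

*(i) On $[-1,1]$ we have $|f|,|g|\le\frac12$. Every affine piece $\ell$ of $f$ or $g$ satisfies $|\ell'|\le1$ and $|\ell(0)|\le2$.*

*(ii) If $a$ is negative, then $f\le g$ on $\mathbb R$.*

*(iii) If $a$ is positive, then $f(\tau_0)>g(\tau_0)$ for some $\tau_0\in(-1,1)$ near which $f$ is affine.*

*Proof.* On $\mathbb R^m$ define
$$\varphi(u):=\|u\|_1,\qquad\psi(u):=m-\frac1S+|a^\top u|.$$
Both functions are convex and $S$-Lipschitz for $\|\cdot\|_\infty$. On $[-1,1]^m$ their values lie in $[0,2S]$.

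Let $T(z):=2|z|-1$, which maps $[-1,1]$ onto itself. Let $k$ be the least integer with $2^k>4S^2$, and put $N:=mk$ and $\eta:=10^{-N}/(3S)$. For $\chi\in\{\varphi,\psi\}$ and $\tau\in[-1,1]$, define
$$h_\chi(\tau):=\min\Big\{\sum_{j=1}^N5^{-j}z_j+\eta\,\chi(z_k,z_{2k},\dots,z_{mk})\ :\ z_0=\tau,\ z_j\ge T(z_{j-1})\text{ for }j=1,\dots,N\Big\}.$$
This problem can be written as a linear program of polynomial size, with $\tau$ in the right-hand side.

We claim that $z_j=T^j(\tau)$ is optimal. For a feasible $z$, set
$$\lambda_j:=z_j-T(z_{j-1})\ge0,\qquad \delta_j:=z_j-T^j(\tau).$$
Then $\delta_0=0$ and $|\delta_j-\lambda_j|\le2|\delta_{j-1}|$. By induction,
$$|\delta_j|\le\sum_{i\le j}2^{j-i}\lambda_i,\qquad \delta_j\ge\lambda_j-\sum_{i<j}2^{j-i}\lambda_i.$$
Since $\sum_{l\ge1}(2/5)^l=2/3$, we obtain
$$\sum_j5^{-j}\delta_j\ge\frac13\sum_i5^{-i}\lambda_i\ge\frac{5^{-N}}3\sum_i\lambda_i=\eta S\,2^N\sum_i\lambda_i\ge\eta S\max_j|\delta_j|.$$
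The last quantity bounds any decrease of the term $\eta\chi$, which proves the claim.

Consequently, with $u(\tau):=(T^k(\tau),T^{2k}(\tau),\dots,T^{mk}(\tau))$,
$$h_\chi(\tau)=\sum_{j=1}^N5^{-j}T^j(\tau)+\eta\,\chi(u(\tau)).\tag{9}$$
As the value function of a linear program, $h_\chi$ is convex and piecewise linear. By (9), its absolute value is at most $\frac14+2\eta S\le\frac12$, and its Lipschitz constant is at most $\frac23+\eta S2^N\le1$.

Extend it to $\mathbb R$ by
$$\tau\mapsto\min_{|\tau'|\le1}\{h_\chi(\tau')+|\tau-\tau'|\}.$$
The extension is convex, agrees with $h_\chi$ on $[-1,1]$, and equals $h_\chi(\pm1)+|\tau|-1$ for $\pm\tau\ge1$. Let $f$ and $g$ be the extensions of $h_\varphi$ and $h_\psi$. Every affine piece agrees with its function at some point of $[-1,1]$, so (i) holds.

(ii) Let $u\in[-1,1]^m$, let $\xi\in\{-1,1\}^m$ be a sign vector of $u$, and put $\omega:=m-\|u\|_1=\|\xi-u\|_1$. Since $|a^\top\xi|\ge1$, we have $|a^\top u|\ge1-S\omega$. Hence
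$$\psi(u)-\varphi(u)\ge\omega+\frac{|a^\top u|}S-\frac1S\ge0.$$
By (9), $f\le g$ on $[-1,1]$, and therefore on $\mathbb R$.

(iii) Let $\xi\in\{-1,1\}^m$ satisfy $a^\top\xi=0$. Divide $[-1,1]$ into $2^k$ equal intervals; $T^k$ maps each of them onto $[-1,1]$. Set $u_m:=\xi_m$. For $j=m-1,\dots,1$, choose $u_j$ in the interval containing $\xi_j$, with $T^k(u_j)=u_{j+1}$. Finally choose $\tau$ with $T^k(\tau)=u_1$.

Then $u(\tau)=u$ and $\|u-\xi\|_\infty\le2^{1-k}$, so
$$\varphi(u)-\psi(u)\ge\frac1S-2S\,2^{1-k}>0.$$
Thus $f(\tau)>g(\tau)$. By continuity, a nearby point $\tau_0$ satisfies (iii). □

In this section and the next, given an integer $t\ge2$ and a rational $\varepsilon\in(0,1]$, we use
$$\zeta:=\frac{\varepsilon}{16t^2},\qquad p_i:=\zeta\mathbf 1+(1-(t+1)\zeta)e_i\in\mathbb R^t\quad(i=1,\dots,t).\tag{10}$$
Here $\mathbf 1$ is the all-ones vector and $e_i$ is a unit vector. The $p_i$ are affinely independent. The $i$th entry of $p_i$ is $1-t\zeta$, its other entries equal $\zeta$, and their total is $1-\zeta$.

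**Theorem 4.2** *Fix $n\ge3$, $r\in\{1,\dots,n\}$ and $\varepsilon\in(0,1]$. For full-dimensional polytopes $Q\subset\mathbb R^n$ and $r$-dimensional reference polytopes $X$, given by extended formulations, it is NP-hard to find a facet cut $d$ with*
$$\rho(d)\ge\frac{\rho^F}{\min\{r+1,n-1\}-\varepsilon}.$$
*When $r=n$, this holds even for $X=Q$.*

*Proof.* We may take $\varepsilon$ rational. Let $t:=\min\{r+1,n-1\}\ge2$, and use coordinates $(x,\tau,y)\in\mathbb R^t\times\mathbb R\times\mathbb R^{n-t-1}$. Define $P$ by
$$|\tau|\le1,\qquad\|y\|_\infty\le1,\qquad\mathbf 1^\top x\le1,\tag{11}$$
$$x_i\ge\zeta g(\tau)\quad(i=1,\dots,t),\tag{12}$$
$$\tfrac1t\mathbf 1^\top x\ge\zeta f(\tau).\tag{13}$$
Let $\bar x:=(-\mathbf 1,0,0)$. It satisfies (11) and violates (12).

The points $(p_i,0,0)$ lie in $\operatorname{int}P$ and span a simplex of dimension $t-1\le r$. For $X+\bar x$, take any $r$-dimensional polytope between this simplex and $P$. One is obtained by adding suitable points among $(p_1,0,0)+\frac\zeta2e_l$, $l=1,\dots,n$. When $r=n$, we may take $P$ itself.

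If $a$ is negative, (13) follows from (12). Every facet cut then has the form $x_i\ge\zeta\ell(\tau)$, where $\ell$ is a piece of $g$. Its violation is at most $1+2\zeta$, and its slack at $(p_i,0,0)$ is at least $1-(t+2)\zeta$. So its depth is at most
$$\rho_-:=\frac{1+2\zeta}{1-(t+2)\zeta}.$$

If $a$ is positive, take $\tau_0$ from Lemma 4.1(iii), and let $\ell$ be the piece of $f$ at $\tau_0$. The point $(\zeta f(\tau_0)\mathbf 1,\tau_0,0)$ satisfies (11) and (12) strictly. Near this point, $P$ coincides with the half-space
$$\tfrac1t\mathbf 1^\top x\ge\zeta\ell(\tau),$$
which therefore defines a facet. Its violation is at least $1-2\zeta$, and its slack on $P$ is at most $\frac1t+3\zeta$. Hence
$$\frac{\rho^F}{\rho_-}\ge t\,\frac{(1-2\zeta)(1-(t+2)\zeta)}{(1+3t\zeta)(1+2\zeta)}\ge t\big(1-(4t+6)\zeta\big)>t-\varepsilon.\qquad\square$$

## 5 The case of a disjunction

Theorem 4.2 relies on auxiliary variables. We now show that the single disjunction (1), applied to an explicit system of inequalities, causes the same difficulty when the dimension may grow. For related hardness results on vertices of polyhedra and on unions and sums of polytopes, see [8, 17].

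Let $\Delta\subset\mathbb R^t$ and $U\subset\mathbb R^{2m}$ be the standard simplices, and put $\bar e:=\frac1t\mathbf 1\in\Delta$. Let $M\subset\mathbb R^{2m}$ be the subspace defined by
$$u_1+u_{m+1}=\dots=u_m+u_{2m},\qquad\sum_{j=1}^ma_j(u_j-u_{m+j})=0.$$
With $\nu:=1/(2mS)$, define the finite sets
$$Z:=\{(1-2\nu)e_l+\nu(e_j+e_{m+j}):\ l\le2m,\ j\le m\}\subset U,$$
$$G:=\big(\{e_1,\dots,e_t\}\times Z\big)\cup\big(\{\bar e\}\times\{e_1,\dots,e_{2m}\}\big)\subset\Delta\times U,$$
and the polytope
$$D:=\operatorname{conv}(G)\cap(\mathbb R^t\times M).$$
This polytope contains $(\bar e,\bar u)$, where $\bar u$ is the barycenter of $U$.

**Lemma 5.1** *If $a$ is negative, every extreme point of $D$ has the form $(e_i,u)$. If $a$ is positive, $D$ has an extreme point of the form $(\bar e,u)$.*

*Proof.* Put $Y:=U\cap M$, so that $D\subset\Delta\times Y$. The formulas
$$u_j=\frac{1+\xi_j}{2m},\qquad u_{m+j}=\frac{1-\xi_j}{2m}$$
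identify $Y$ with $\{\xi\in[-1,1]^m:a^\top\xi=0\}$.

Let $a$ be negative. A vertex $\xi$ of this set has at least $m-1$ entries equal to $\pm1$. Hence it has exactly one entry with $|\xi_j|<1$. Since $a_j\xi_j$ is an integer, $|\xi_j|\le1-1/S$. Thus $u_j,u_{m+j}\ge\nu$, and
$$u=(1-2\nu)u'+\nu(e_j+e_{m+j})\quad\text{for some }u'\in U.$$
It follows that $Y\subset\operatorname{conv}Z$. Then $\Delta\times Y\subset\operatorname{conv}G$, so $D=\Delta\times Y$.

Let $a$ be positive, and let $u^*\in Y$ correspond to a solution $\xi\in\{-1,1\}^m$. The support of $u^*$ contains exactly one index from each pair $\{j,m+j\}$. Consider the sum of the coordinates $u_l$ outside this support. It is nonnegative on $G$, and positive on $\{e_1,\dots,e_t\}\times Z$. Its zero set in $D$ is therefore the face consisting of the points $(\bar e,u)$, with $u\in Y$ supported within the support of $u^*$. The equations $u_j+u_{m+j}=1/m$ force $u=u^*$. □

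We now make the extreme points of $D$ into the facet cuts of a disjunction. Use coordinates $(x,y,z)\in\mathbb R^t\times\mathbb R^{2m}\times\mathbb R$, so that $n=t+2m+1$. With $\zeta$ from (10), set
$$C_0:=\{0\}\times M^\perp,\qquad C_1:=\{(x,y):\pi^\top x+u^\top y\ge0\text{ for all }(\pi,u)\in G\},$$
$$P_i:=C_i\cap\{(x,y):\mathbf 1^\top x\le1,\ \|y\|_\infty\le\zeta\}\quad(i=0,1),$$
$$P:=\operatorname{conv}\big((P_0\times\{0\})\cup(P_1\times\{1\})\big).$$
On $P_1$ each $x_i$ is at least $-\zeta$, so $P_0$ and $P_1$ lie in $[-2,2]^{n-1}$. The points $(p_i,0)$ are interior to $P_1$, and $0\in P_0$. Hence $P$ is a full-dimensional polytope.

**Lemma 5.2** *One can compute in polynomial time a number $\delta>0$ and an inequality description of a polytope $R$ such that, for $\bar x:=(-\delta\mathbf 1,0,\frac12)$:*

*(i) the facet cuts of $P$ are exactly the inequalities*
$$\pi^\top x+u^\top y\ge0,\qquad(\pi,u)\text{ an extreme point of }D,\tag{14}$$
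*and each is violated by $\delta$;*

*(ii) $P$ is given by (1), and $\bar x$ is a nondegenerate vertex of $R$.*

*Proof.* (i) Let $o:=(0,0,\frac12)$. The polytope $P$ contains the segment from $(0,0,0)$ to $(0,0,1)$, and $P_i$ generates the cone $C_i$. So the tangent cone of $P$ at $o$ is $(C_0+C_1)\times\mathbb R$.

The linear forms that are nonnegative on $C_0+C_1$ make up the cone
$$(\mathbb R^t\times M)\cap\operatorname{cone}G=\operatorname{cone}D.$$
Hence the facets of $P$ through $o$ are given by (14). Since $\mathbf 1^\top\pi=1$, each is violated by $\delta$.

The vertices of $P$ have polynomial encoding length. By (A5), we can compute an integer $K$ of polynomial encoding length such that every facet of $P$ has an inequality with integer coefficients bounded by $K$ in absolute value. Take $\delta:=1/(4tK)$. If such an inequality is not tight at $o$, its slack there is at least $\frac12$. Its slack at $\bar x$ is then at least $\frac14$, so it is not a cut.

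(ii) Write $P_0$ and $P_1$ as systems of affine inequalities $\ell(x,y)\ge0$. Choose $\Lambda$ larger than twice the maximum of every $|\ell|$ on $E:=[-3,3]^{n-1}$. Impose $(x,y)\in E$, $0\le z\le1$, and
$$\ell(x,y)+\Lambda z\ge0\ \text{ for the rows of }P_0,\qquad\ell(x,y)+\Lambda(1-z)\ge0\ \text{ for the rows of }P_1.$$
The sections of this system at $z=0$ and $z=1$ are $P_0$ and $P_1$, and $\bar x$ satisfies all its inequalities strictly.

Let $h:=(\bar e,\bar u,0)$. For $p\in P$ we have $h^\top(p-\bar x)\ge\delta$ and $\|p-\bar x\|_\infty\le3$. The $n$ inequalities
$$\Big(h+\frac\delta4e_l\Big)^\top(p-\bar x)\ge0,\qquad l=1,\dots,n,$$
are therefore valid for $P$. They are tight at $\bar x$. Their normals have determinant $(\delta/4)^{n-1}(\delta/4+\mathbf 1^\top h)>0$. Appending them to the system gives $R$. □

A translation and a uniform dilation of $(x,y)$ place $R$ in $[0,1]^n$, without affecting $\rho$. Being a vertex, $\bar x$ is the unique optimum of a linear objective over $R$, as in an actual cutting plane iteration.

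**Theorem 5.3** *Let $P$ be a full-dimensional polytope of the form (1), where $R\subset[0,1]^n$ is given by explicit inequalities and $n$ is part of the input. Let $\bar x\notin P$ be a nondegenerate vertex of $R$ with $z=\frac12$. Fix $\varepsilon\in(0,1)$. It is NP-hard to approximate the deepest facet cut*

*(i) within the factor $r+1-\varepsilon$, for each fixed $r\ge1$, when $X$ is an $r$-dimensional simplex given by its vertices;*

*(ii) within the factor $n-n^\varepsilon$, when $X=Q$.*

*Proof.* We may take $\varepsilon$ rational. Consider the $t$ affinely independent points $((1-\zeta)p_i,0,1-\zeta)$. They are interior to the pyramid with base $P_1\times\{1\}$ and apex $(0,0,0)$, hence interior to $P$. Let $X+\bar x$ be either their convex hull or $P$.

A cut (14) with $\pi=e_i$ has range at least $(1-\zeta)(1-t\zeta)\ge1-(t+1)\zeta$. A cut with $\pi=\bar e$ has range at most $\frac1t+\zeta$. Put
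$$\rho_-:=\frac{\delta}{1-(t+1)\zeta}.$$
By Lemmas 5.1 and 5.2, $\rho^F\le\rho_-$ when $a$ is negative. When $a$ is positive,
$$\frac{\rho^F}{\rho_-}\ge t\,\frac{1-(t+1)\zeta}{1+t\zeta}\ge t\big(1-(2t+1)\zeta\big)>t-\varepsilon.$$

For (i), take $t:=r+1$. For (ii), take $t:=(2m+2)^{\lceil1/\varepsilon\rceil}$. Then $n$ is polynomial in $m$, and $t-\varepsilon>n-2m-2\ge n-n^\varepsilon$. □

## 6 Euclidean depth

The depth used in [7, Definition 7.1] is $v(d)/\|d\|$, where $\|\cdot\|$ is the Euclidean norm. Call a polytope $Q$ *$\kappa$-round* if
$$B(c,\omega)\subset Q\subset B(c,\kappa\omega)$$
for some center $c$ and some radius $\omega>0$. The estimate by $\kappa$ in (i) below is a version of a classical error bound [13].

**Theorem 6.1** *Let depth mean Euclidean depth.*

*(i) Given an extended formulation of a full-dimensional polytope $Q\not\ni0$, one can compute in polynomial time a facet cut with the following guarantees. If $Q$ is $\kappa$-round, its depth is at least $\operatorname{dist}(0,Q)/\kappa$. If $n=2$, it is a deepest facet cut.*

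*(ii) Fix $n\ge3$, $\kappa>1$ and $\varepsilon\in(0,\kappa-1)$. For $\kappa$-round polytopes given by extended formulations, it is NP-hard to approximate the deepest facet cut within the factor $\kappa-\varepsilon$.*

*(iii) For $P$, $R$ and $\bar x$ as in Theorem 5.3, it is NP-hard to approximate the deepest facet cut within the factor $2^{p(n)}$, for every fixed polynomial $p$ with nonnegative integer coefficients.*

*Proof.* (i) Compute the projection $x^*$ of $0$ onto $Q$, using (A6), and put $d^*:=-x^*$. Then $s_{d^*}(x^*)=0$, and $d^*$ is a deepest cut, of depth $\|x^*\|$. Decompose it by Lemma 3.1 and return the deepest $d_i$. Call its depth $\theta$.

If $Q$ is $\kappa$-round, evaluating (4) at $c$ gives
$$\omega\sum_i\|d_i\|\le\sum_is_{d_i}(c)=s_{d^*}(c)\le\kappa\omega\|d^*\|.$$
Hence $v(d^*)=\sum_iv(d_i)\le\theta\sum_i\|d_i\|\le\theta\kappa\|d^*\|$.

Now let $n=2$. If $k=1$, then $d^*$ is itself a facet cut, so assume $k=2$. Every $d$ satisfies $v(d)\le d^\top d^*$, with equality for $d_1$ and $d_2$. By Lemma 3.1(ii), any other facet direction lies outside the sector $\operatorname{cone}(d_1,d_2)$, which contains $d^*$. Its angle with $d^*$ is therefore at least the smaller of the angles that $d_1$ and $d_2$ make with $d^*$. So its depth is at most $\theta$.

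(ii) Choose rationals $\lambda\in(\kappa-\varepsilon,\kappa)$ and $b>0$ with $\lambda^2=1+b^2$. Choose $\mu>0$, $\kappa'<\kappa$ and a rational polytope $W_0$ such that
$$B(0,\lambda+\mu)\subset W_0\subset B(0,\kappa').$$
Take an integer $L\ge2/\mu$, and put $c:=L\lambda e_1$ and $W:=c+LW_0$. Then $W$ contains both $B(0,2)$ and $B(c,L)$. All these data depend only on $n$, $\kappa$ and $\varepsilon$.

With $f,g$ from Lemma 4.1 and a small rational $\zeta>0$, set
$$P:=\{x\in W:\ x_1\ge b|x_2|+\zeta g(x_3),\ \ x_1\ge\zeta f(x_3)\},\qquad\bar x:=-e_1\in W.$$
Besides the inequalities of $W$, this description has two kinds of inequalities:

– type I: $x_1\ge\pm bx_2+\zeta\ell(x_3)$, where $\ell$ is a piece of $g$;

– type II: $x_1\ge\zeta\ell(x_3)$, where $\ell$ is a piece of $f$.

Let $\zeta\to0$. By Lemma 4.1(i), the following limits are uniform in $a$ and $\ell$. The depths of the two types tend to $1/\lambda$ and $1$ respectively. Their slacks at $c$, divided by the norms of their normals, tend to $L$ and $L\lambda$.

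We have $P\subset B(c,L\kappa')$, $\kappa'<\kappa$ and $\lambda>\kappa-\varepsilon$. So we can fix $\zeta$ and $\rho_-$, independently of $a$, such that $P$ is $\kappa$-round, type I inequalities have depth at most $\rho_-$, and type II inequalities have depth greater than $(\kappa-\varepsilon)\rho_-$.

If $a$ is negative, the type II inequalities are redundant, so all facet cuts are of type I. If $a$ is positive, the point $(\zeta f(\tau_0),0,\tau_0,0,\dots,0)$ is interior to $W$ and satisfies all type I inequalities strictly. Near it, $P$ coincides with one type II half-space, which therefore defines a facet.

(iii) Use Lemma 5.2 with $t=2$ and $\zeta=1/64$. Put $H:=2^{p(n)+1}$ and change variables by
$$x_1=x_1'+Hx_2',\qquad x_2=x_1'-Hx_2'.$$
All violations in (14) remain equal to $\delta$. For $\pi=e_i$, the normal becomes $(1,\pm H,u,0)$, of norm at least $H$. For $\pi=\bar e$, it becomes $(1,0,u,0)$, of norm at most $\sqrt2$. By Lemma 5.1, the gap between positive and negative instances is at least $H/\sqrt2>2^{p(n)}$.

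Finally, translate and uniformly dilate $(x',y)$ to place $R$ in the unit cube. The cuts (14) do not involve $z$, so all their depths are multiplied by the same factor. □

## 7 Conclusion

For a reference polytope $X$, the results above answer the question of how to choose $q$ in (2), and which extreme point to retain. One may proceed as follows:

(i) solve the linear program (3), which is dual to minimizing the reverse gauge over $X$;

(ii) decompose the resulting cut into at most $n$ facet inequalities;

(iii) keep the deepest of them.

For full-dimensional polyhedra given by extended formulations, this procedure achieves the factor $\min\{\dim X+1,n-1\}$. Unless P = NP, no polynomial algorithm has a better worst-case factor.

Two questions remain open. First, for an explicit lift-and-project disjunction with $X=Q$, our bounds locate the threshold only between $n-n^\varepsilon$ and $n-1$. Second, our reductions use numbers of large magnitude, and we do not know the thresholds when all coefficients are bounded by a constant.

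## Appendix: known results used above

**(A1) Reverse polar** [7, Lemma 3.1, Theorems 3.2 and 6.2]. Let $Q$ be a full-dimensional polyhedron with $0\notin Q$. If $q\in Q$, then $-\infty<\gamma_Q(q)\le-1$ and $q/(-\gamma_Q(q))\in Q$. A vector $d$ with $\sigma_Q(d)=-1$ exposes a facet of $Q$ if and only if it is an extreme point of $Q^-$.

**(A2) Minimax** [14, Corollary 37.3.2]. For a bilinear function on a product of two nonempty closed convex sets, one of which is bounded, the inf-sup and the sup-inf coincide.

**(A3) Centroid** (Minkowski–Radon). If $X$ is a compact convex set of dimension $r\ge1$ with centroid $c$, then $c+(c-p)/r\in X$ for all $p\in X$. Consequently, every affine function $\ell\ge0$ on $X$ satisfies $\max_X\ell\le(r+1)\ell(c)$. This last inequality is trivial for $r=0$.

**(A4) Algorithmic Carathéodory theorem** [9, Theorem 6.5.11]. Let a rational polytope be given by a strong separation oracle and a bound on its facet complexity. Any rational point of it can be written, in oracle-polynomial time, as a convex combination of affinely independent vertices. An extended formulation supplies both the oracle and the bound.

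**(A5) Sizes** [15, Theorem 10.2]. For a rational polyhedron in $\mathbb R^n$, each of the facet complexity and the vertex complexity is at most $4n^2$ times the other.

**(A6) Projection** [12]. Convex quadratic programs with rational data and linear constraints can be solved exactly in polynomial time.
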